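# Quantifying the Rarity of Variance Improvement in Linear Dirichlet Random Effects Models with Normal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing normal random effects by Dirichlet process random effects has been claimed to lower the posterior variance for almost all data vectors. We determine how likely such an improvement is when the data are normal. The setting is the conjugate linear model with one observation per random effect, fixed hyperparameters, and a bounded design of fixed dimension. The posterior mean of the error variance is lowered with probability $\exp\{-\Theta(\log^2n)\}$. For a reduction by a factor $r_n\to0$ with $r_n\ge n^{-2/3+\delta}$, we find the exponent together with its exact constant. For a well-conditioned design, the posterior variance of a fixed effect is lowered by a given percentage with probability at most $\exp(-n^{3/5-o(1)})$. The exponent $3/5$ is attained by the slope of a symmetric covariate.

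# 1 Introduction

Consider the linear mixed model

$$\mathbf Y=\mathbf X\beta+\psi+\varepsilon, \tag{1}$$

with $n$ observations, fixed effects $\beta$, random effects $\psi_1,\dots,\psi_n$, and independent $N(0,\sigma^2)$ errors. The random effects may be modeled as independent $N(0,c\sigma^2)$ variables, or as a sample from a Dirichlet process centered at that distribution. In data analyses the second choice has produced shorter credible intervals (Kyung, Gill and Casella 2010).

To explain this, Kyung, Gill and Casella (2009) compared the two posterior means of $\sigma^2$, conditionally on the partition of the observations into subclusters. They concluded that the Dirichlet model gives the smaller value for almost all data vectors. Their eigenvalue calculation, however, gives the inequality only for vectors that are constant on subclusters. It also shows that the inequality is reversed at a contrast within a subcluster, and hence on an open set. So the exceptional set is not null.

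This leaves open how large the set of improvement is, particularly for the unconditional posterior, which is the one used in practice. We measure this set by its probability under a normal distribution. This is the distribution of the data when the normal random effects model is correct, and when centered it weights all directions equally.

## 1.1 Background

The Dirichlet process is due to Ferguson (1973). We use the partition form of the likelihood from Lo (1984) and the stick-breaking construction of Sethuraman (1994). Li, Müller and Lin (2011) studied the confounding of fixed effects with the mean of a Dirichlet process. Chae, Kim and Kleijn (2019) proved efficiency of regression posteriors under symmetrized Dirichlet mixtures, which accounts for gains when the errors are not normal.

The closest work on $\sigma$ treats it as the bandwidth of a normal mixture. Bariletto *et al.* (2026) obtained a contraction rate for $\sigma^2$ when the mixing distribution is supported in a fixed compact set and $\sigma$ is bounded away from zero and infinity. Bariletto and Walker (2026) allowed the conjugate prior used here, and proved density consistency by showing that the posterior keeps $\sigma$ above a negative power of $n$. Ghosal and van der Vaart (2001, 2007) gave lower bounds on the prior mass of neighborhoods of a density. Ma, Wu and Yang (2024) found, within constant factors, how many components are needed to approximate a normal density with a narrower kernel. None of these results gives the order of the probability that a posterior variance is unusually small, and we know of no earlier matching bounds for it.

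## 1.2 Overview

For normal data and fixed hyperparameters, we show that the ratio of the two posterior means of $\sigma^2$ tends to $1+c$, its largest possible value. It falls below one with probability $\exp\{-\Theta(\log^2n)\}$, which is smaller than every power of $n$ but far from exponentially small. A fixed percentage gain for a slope is much rarer.

Both answers come from one balance. To fit normal data with a small $\sigma$, the Dirichlet process needs many atoms far out in its base measure, and this has a large prior cost. The data can repay the cost if their density carries a faint periodic ripple that a wider kernel cannot reproduce.

Section 2 describes the models and gives two likelihood bounds. Section 3 constructs the ripple, computes the prior cost, and proves the variance results, Theorems 2 and 3. Section 4 discusses their scope.

# 2 The Two Random Effects Models

We first record what conjugacy gives directly, and then reduce posterior probabilities to calculations under the prior.

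## 2.1 Posterior Distributions

Fix $a,b,c,m,v>0$. The Dirichlet model completes (1) with

$$\sigma^2\sim IG(a,b),\quad \beta\mid\sigma\sim N(0,v\sigma^2\mathbf I),\quad G\mid\sigma\sim\mathcal{DP}\big(m,N(0,c\sigma^2)\big),\quad \psi_i\mid G\overset{iid}{\sim}G,$$

where $\beta$ and $G$ are independent given $\sigma$. The normal model takes $G=N(0,c\sigma^2)$. The matrix $\mathbf X$ has rows $\mathbf x_i'$, a fixed number of columns, and entries bounded uniformly in $n$. Write $S_D,S_N$ for the two posterior means of $\sigma^2$, and $V_D,V_N$ for the two posterior variances of $u'\beta$, where $u\ne0$ is fixed.

Let $P$ be the distribution $\mathbf Y\sim N(\mathbf X\beta_0,\sigma_0^2\mathbf I)$, with $\beta_0$ and $\sigma_0>0$ fixed. Standardizing $\mathbf Y$ leaves $S_D/S_N$ and $V_D/V_N$ unchanged if we rescale $b$ and move the prior mean of $\beta$ to $\beta_*=-\beta_0/\sigma_0$. We do this, so that from now on $P=N(0,\mathbf I)$.

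Throughout, $L=\log n$ and $n$ is sufficiently large. The letter $C$ denotes a positive constant that depends only on fixed quantities and may change between occurrences. "With high probability" means with probability tending to one.

Given the incidence matrix $\mathbf A$ of the subclusters, we have $\psi=\mathbf A\gamma$ and $\sigma^2\mid\mathbf y,\mathbf A\sim IG(a+n/2,\,b+Q_A/2)$, where

$$Q_A=\min_{\beta,\gamma}\big\{|\mathbf y-\mathbf X\beta-\mathbf A\gamma|^2+|\gamma|^2/c+|\beta-\beta_*|^2/v\big\}\le|\mathbf y|^2+C .$$

Given $\sigma$ as well, $(\varepsilon,\gamma/\sqrt c,(\beta-\beta_*)/\sqrt v)$ has a normal posterior. Its mean has squared length $Q_A$ and its covariance is at most $\sigma^2\mathbf I$.

The normal model is the case $\mathbf A=\mathbf I$, so

$$S_N=\frac{2b+Q_I}{n+2a-2},\qquad V_N=S_N\,u'\Big(\frac{\mathbf X'\mathbf X}{1+c}+\frac{\mathbf I}{v}\Big)^{-1}u .$$

Here $Q_I=\min_\beta\{|\mathbf y-\mathbf X\beta|^2/(1+c)+|\beta-\beta_*|^2/v\}$. Thus $Q_A\le(1+c)Q_I$, and $S_D\le(1+c)S_N$ for every $\mathbf y$. Also $(1+c)Q_I$ lies between the least squares residual sum of squares and $|\mathbf y|^2+C$. Hence, for fixed $\eta>0$,

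$$P\big(|(1+c)S_N-1|>\eta\big)\le e^{-n/C}. \tag{2}$$

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and $\phi=\phi_1$. In the Dirichlet model put $\vartheta=(\beta,\sigma,G)$, $f=G*\phi_\sigma$ and $\ell=\log f$. Given $\vartheta$, the $Y_i$ are independent with densities $f_i=f(\cdot-\mathbf x_i'\beta)$. Since $\ell'(y_i-\mathbf x_i'\beta)=-\sigma^{-2}E(\varepsilon_i\mid\vartheta,\mathbf y)$, the conditional distributions above give the following moment bounds.

**(M)** We have $E(\sigma^4\mid\mathbf y)\le C(1+|\mathbf y|^2/n)^2$. The posterior moments of any fixed order of $1/\sigma$, $|\beta|$ and $|\ell'(y_i-\mathbf x_i'\beta)|$ are at most $(n+|\mathbf y|)^C$.

## 2.2 Likelihood Bounds

Write $\Pi$ for the prior of $\vartheta$, $\mathbb P$ for the joint distribution of $(\vartheta,\mathbf Y)$ in the Dirichlet model, and $M(\mathbf y)=\int\prod_if_i(y_i)\,d\Pi$. Let $h(f,g)=\|\sqrt f-\sqrt g\|_2$, and let $G=\sum_jp_j\delta_{\theta_j}$ be the stick-breaking representation.

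**Lemma 1** *Let $F=\sum_{j=1}^kq_j\phi_s(\cdot-t_j)$, where $q_j\ge0$, $\sum q_j\le1+1/n$, $1\le k\le n$, $|t_j|\le n$ and $1/n\le s\le1$. If $\max|y_i|\le n$, then*

$$M(\mathbf y)\ge\exp\Big\{-\frac{\sum_jt_j^2}{2cs^2}-CkL-\frac C{s^2}\Big\}\prod_iF(y_i).$$

**Proof:** Restrict the integral to the set where $0\le\sigma-s\le n^{-10}$, $|\beta|\le n^{-10}$ and, for $j\le k$,

$$|\theta_j-t_j|\le n^{-10},\qquad 0\le p_j-(1-2/n)q_j\le1/(2n^2).$$

On this set $f_i(y_i)\ge(1-3/n)F(y_i)$.

With $R_j=1-p_1-\dots-p_j$, the density of $(p_1,\dots,p_k)$ is $m^kR_k^{m-1}/\prod_{j<k}R_j$. On our set $R_k\ge1/(2n)$, so this density is at least $m^k(2n)^{-m}$. The weights therefore contribute prior probability at least $n^{-Ck}$. The atoms contribute at least $n^{-Ck}\exp\{-\sum t_j^2/(2cs^2)\}$, and $(\beta,\sigma)$ contributes at least $n^{-C}e^{-C/s^2}$. $\square$

The next lemma is a version of the testing argument of Ghosal, Ghosh and van der Vaart (2000), with the sieve of Shen, Tokdar and Ghosal (2013). For the use of small prior mass to exclude sets from a posterior, see also Castillo (2008).

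**Lemma 2** *There is a constant $C_0$ with the following property. Let $f_0$ be a density, possibly depending on $n$, and let $L^2\le D\le n$ and $D_0\ge0$. Suppose $M(\mathbf y)\ge e^{-D_0}\prod f_0(y_i)$ on a set $\mathcal Y$. Put $\mathcal N=\{\sum_ih^2(f_i,f_0)\le C_0DL\}$. If the $Y_i$ are iid from $f_0$, then for every event $\mathcal S$ concerning $(\vartheta,\mathbf Y)$,*

$$E\big[\Pi(\mathcal S\mid\mathbf Y)1_{\mathcal Y}(\mathbf Y)\big]\le e^{D_0}\big\{3e^{-D}+\mathbb P(\mathcal S\cap\mathcal N)\big\}.$$

**Proof:** Let $N=\lceil D\rceil$. Consider the sieve on which $|\log\sigma|\le n^2$, $|\beta-\beta_*|\le n\sigma$, $\max_{j\le N}|\theta_j|\le n\sigma$ and $R_N\le n^{-2}$. The variable $-\log R_N$ is gamma with shape $N$ and rate $m$. So the complement of the sieve has prior probability at most $Cne^{-n^2/C}+(2mL)^N/N!\le e^{-D}$.

Round $\log\sigma$, $(\beta-\beta_*)/\sigma$, and $\theta_j/\sigma$ and $p_j$ for $j\le N$, to multiples of $n^{-3}$. This divides the sieve into at most $e^{CDL}$ cells. Within a cell, each $f_i$ varies by at most $1/n$ in $L^1$.

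From each cell that meets $\mathcal N^c$, choose a point of $\mathcal N^c$, with densities $\tilde f_i$. Put $T_i=(\tilde f_i-f_0)/(\tilde f_i+f_0)$. Since $(1-t)e^t\le1-t^2/4$ on $[-1,1]$, both $\int e^{T_i}f_0$ and $\int e^{-T_i}\tilde f_i$ are at most $1-h^2(\tilde f_i,f_0)/8$.

Let $\mathcal T$ be the event that $\sum_iT_i(Y_i)<0$ for all these cells. By Markov's inequality, $\mathcal T^c$ has probability at most $e^{(C-C_0/8)DL}$ under $f_0$. Likewise $\mathcal T$ has probability at most $e^{3-C_0DL/8}$ under any point of the sieve outside $\mathcal N$. Both bounds are below $e^{-D}$ when $C_0$ is large. Finally,

$$E\big[\Pi(\mathcal S\mid\mathbf Y)1_{\mathcal Y\cap\mathcal T}\big]\le e^{D_0}\,\mathbb P(\mathcal S\cap\mathcal T)\le e^{D_0}\{2e^{-D}+\mathbb P(\mathcal S\cap\mathcal N)\}.\qquad\square$$

# 3 The Probability of Improvement

We bound the prior cost of a small $\sigma$ from both sides, and then apply the bounds to the error variance and the fixed effects.

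Call $s=s_n$ *admissible* if it is a constant in $(0,1)$, or if $s\to0$ and $s\ge n^{-1/3+\delta}$ for some $\delta>0$. In the second case the cost will be

$$\Lambda(s)=\frac{\log^2(ns^3)}{8\sqrt2\,c\,s^3}.$$

The constant comes from the integral

$$\frac1{2\pi}\int z^2\sqrt{(\lambda-z^2/2)_+}\,dz=\frac{\lambda^2}{4\sqrt2}. \tag{3}$$

## 3.1 Lattices

We discretize a normal distribution on a lattice, as in the trapezoidal rule of Goodwin (1949). Put $\tilde s^2=w^2s^2/(w^2+s^2)$. Completing the square and applying Poisson summation gives

$$\begin{aligned}F_{z,w,\omega}(y)&:=\frac{2\pi}\omega\sum_{t\in(2\pi/\omega)\mathbb Z}\phi_w(t-z)\phi_s(y-t)\\&=\phi_{\sqrt{w^2+s^2}}(y-z)\Big\{1+2\sum_{l\ge1}e^{-l^2\omega^2\tilde s^2/2}\cos\Big(l\omega\frac{w^2y+s^2z}{w^2+s^2}\Big)\Big\}.\end{aligned}\tag{4}$$

For large $\omega w$, the total mass of this function is $1+O(e^{-\omega^2w^2/2})$.

Let $s$ be admissible and $\rho^2=1-s^2$. Let $n^{-1/2}\le\alpha\le n^{-\delta}$ for some $\delta>0$. Define $\omega_*$ and $\xi$ by

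$$\alpha=e^{-\omega_*^2\rho^2s^2/2},\qquad\xi=\rho^2\omega_* .$$

Both are of order $\sqrt L/s$. Normalizing $F_{0,\rho,\omega_*}$ gives the rippled density

$$f_*(y)=Z^{-1}\phi(y)\Big\{1+2\sum_{l\ge1}\alpha^{l^2}\cos l\xi y\Big\},\qquad1\le Z\le1+3\alpha^{1/s^2}. \tag{5}$$

Let $P_*$ and $E_*$ refer to iid sampling from $f_*$. Uniformly in $y$, $f_*/\phi=1+2\alpha\cos\xi y+o(\alpha)$. So $\log(f_*/\phi)$ has mean $(1+o(1))\alpha^2$ and variance $O(\alpha^2)$ under $f_*$. If $n\alpha^2\to\infty$, it follows that

$$\frac1{n\alpha^2}\sum_i\log\frac{f_*(Y_i)}{\phi(Y_i)}\to1\quad\text{in }P_*\text{-probability}. \tag{6}$$

**Lemma 3** *(i) If $\max|y_i|\le4\sqrt L$, then $M(\mathbf y)\ge e^{-CL^2/s^3}\prod f_*(y_i)$, where $C$ does not depend on $\alpha$.*

*(ii) Suppose $s\to0$ and $n\alpha^2=s^{-3}n^{o(1)}$. For each $\eta>0$, $M(\mathbf Y)\ge e^{-(1+\eta)\Lambda(s)}\prod f_*(Y_i)$ with high $P_*$-probability.*

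**Proof:** For (i), delete the lattice points with $|t|>8\sqrt L$. Since $\phi_\rho(t)\phi_s(y-t)=\phi(y)\phi_{\rho s}(t-\rho^2y)$, this changes $f_*(y)$ by a factor $1-O(n^{-8})$ when $|y|\le4\sqrt L$. There remain $O(L/s)$ points, and Lemma 1 applies.

For (ii) we use coarser lattices away from the origin. Put $\lambda=\log(ns^3)$, $w=\sqrt s$ and $\tau^2=\rho^2-w^2$, so that $Zf_*=\int F_{z,w,\omega_*}\phi_\tau(z)\,dz$. Fix a small $\zeta>0$ and cut the line at the multiples of $\zeta\sqrt L$. On the two central pieces let $\omega(z)=\omega_*$. On any other piece $J$ let

$$s^2\omega(z)^2=\sup_{z'\in J}(\lambda-z'^2/2)_++\zeta L .$$

Set $F=\int F_{z,w,\omega(z)}\phi_\tau(z)\,dz$. Then $Z$ and $\int F$ are both $1+O(n^{-2})$, and $F/\phi\to1$ uniformly.

We have $\omega(z)^2\tilde s^2=\omega(z)^2s^2+o(L)$. By the Cauchy–Schwarz inequality and (4),

$$\begin{aligned}\int\frac{(Zf_*-F)^2}F&\le\iint\frac{(F_{z,w,\omega_*}-F_{z,w,\omega(z)})^2}{F_{z,w,\omega(z)}}\,dy\,\phi_\tau(z)\,dz\\&\le n^{o(1)}\int_{|z|>\zeta\sqrt L}\big(\alpha^2+e^{-s^2\omega(z)^2}\big)e^{-z^2/2}dz\\&\le e^{-\lambda}n^{o(1)}\big(n^{-\zeta^2/2}+n^{-\zeta}\big).\end{aligned}$$

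Hence $E_*\prod(f_*/F)(Y_i)=(\int f_*^2/F)^n=e^{o(s^{-3})}$. So $\prod(F/f_*)(Y_i)\ge e^{-s^{-3}}$ with high probability.

Obtain $\tilde F$ from $F$ by keeping only $|z|\le3\sqrt L$ and $|t-z|\le3w\sqrt L$. The lost mass is $O(n^{-4})$. As $f_*\le2F$, we get $E_*\sum_i(1-\tilde F/F)(Y_i)\to0$. Thus $\prod(\tilde F/F)(Y_i)\ge1/2$ with high probability.

The mixture $\tilde F$ has $O(L/s)$ atoms. Each of the boundedly many pieces uses only points of its own lattice within $o(\sqrt L)$ of the piece. Also $s\omega(z)\le\sqrt{(\lambda-z^2/2)_+}+C\sqrt{\zeta L}$ for $|z|\le3\sqrt L$. By (3), the atoms satisfy

$$\sum_jt_j^2\le\frac1{2\pi}\int_{|z|\le3\sqrt L}z^2\omega(z)\,dz+o(L^2/s)\le\frac{\lambda^2}{4\sqrt2\,s}+\frac{C\sqrt\zeta L^2}s,$$

with $C$ independent of $\zeta$. Apply Lemma 1 to $\tilde F$ and take $\zeta$ small. All other losses in the exponent are $o(L^2/s^3)$. $\square$

## 3.2 A Prior Mass Theorem

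We now show that, to first order, no mixing distribution is cheaper than these lattices.

**Theorem 1** *Let $\lambda=\lambda_n$ be of exact order $L$, and let $B=\{\sigma\le s,\ \min_ih^2(f_i,\phi)\le e^{-\lambda}\}$. If $s\in(0,1)$ is fixed, then $\Pi(B)\le e^{-L^2/C}$. If $s\to0$ and $s\ge1/n$, then*

$$\Pi(B)\le\exp\Big\{-(1-o(1))\frac{\lambda^2}{8\sqrt2\,c\,s^3}\Big\}.$$

**Proof:** A union bound over $i$ costs only a factor $n$. So fix $i$, and condition on $\beta$ and on $\sigma\le s$. Then $f_i=H*\phi_\sigma$, where $H\sim\mathcal{DP}(m,N(\mu,c\sigma^2))$ and $\mu=\mathbf x_i'\beta$. In this proof $\rho^2=1-\sigma^2$.

Call an interval $I$ *light* if $H(I)<e^{-\lambda}n^{-3}$, and *heavy* otherwise. We first show that $h^2(f_i,\phi)\le e^{-\lambda}$ forces many intervals to be heavy.

Fix a small $\eta>0$ and let

$$R(t)=\frac{\{\pi^2(1+\eta)^2-t^2\}\cos^2(t/2)}{(\pi^2-t^2)^2}.$$

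Such functions are familiar from Ingham-type inequalities (Komornik and Loreti 2005). The function $R$ is entire of exponential type one and is $O(t^{-2})$ on the line. Its Fourier transform is therefore bounded and supported in $[-1,1]$. Poisson summation over the odd multiples of $\pi$ gives $\int R=4\pi R(\pi)>0$.

Let $I$ have center $x$ and length $2\pi(1+\eta)/\omega$. For $w\ge2s$ with $\omega\min(w,1)\to\infty$, put

$$q(\theta)=R(\omega(\theta-x))\,e^{-(\theta-z)^2/(2w^2)},\qquad z=x(1+w^2/\rho^2).$$

Then $q\le C1_I$. The product of the two Gaussian factors in $q\phi_\rho$ is centered at $x$, so dominated convergence gives

$$\int q\phi_\rho\ge\frac1{C\omega}\exp\Big\{-\frac{x^2(\rho^2+w^2)}{2\rho^4}\Big\}.$$

Put $w_1^2=w^2-\sigma^2$. The function $e^{\mathrm i\nu\theta-(\theta-z)^2/(2w^2)}$ is the convolution of $\phi_\sigma$ with

$$\frac w{w_1}\exp\Big\{\mathrm i\nu z-\frac{\nu^2w^2}2-\frac{(y-z-\mathrm i\nu w^2)^2}{2w_1^2}\Big\}.$$

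Integrating over the frequencies $|\nu|\le\omega$ shows that $q=g*\phi_\sigma$, where

$$|g(y)|\le C\exp\Big\{\frac{s^2\omega^2}{2(1-s^2/w^2)}-\frac{(y-z)^2}{2w^2}\Big\}.$$

Now $\int q\phi_\rho-\int q\,dH=\int g(\phi-f_i)$. So every light interval satisfies

$$\frac1{C\omega}e^{-\frac{x^2(\rho^2+w^2)}{2\rho^4}}\le\frac{e^{-\lambda}}{n^3}+e^{\frac{s^2\omega^2}{2(1-s^2/w^2)}}\int e^{-\frac{(y-z)^2}{2w^2}}|f_i-\phi|\,dy. \tag{7}$$

For fixed $s$, take $w=2s$ and $s^2\omega^2=\lambda/4$. Since $\|f_i-\phi\|_1\le2e^{-\lambda/2}$, the right side of (7) is at most $3e^{-\lambda/3}$. Hence there is a constant $\kappa>0$ such that every interval with $|x|\le\kappa\sqrt L$ is heavy. Pack this range with disjoint intervals; their number is of order $L$.

For $s\to0$, take $w=s\min(L,s^{-1/2})$, so that $w\to0$ and $s/w\to0$. For each integer $j$ with $j^2/2\le\lambda-2\eta L$, define $\omega_j$ by

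$$s^2\omega_j^2=\lambda-j^2/2-\eta L .$$

Pack $[j-\frac12,j+\frac12)$ with disjoint intervals of length $2\pi(1+\eta)/\omega_j$. Suppose at least $1/s$ of them are light, and add (7) over these. The terms $e^{-\lambda}n^{-3}$ are negligible against the left sides, and the left sides sum to at least $e^{-j^2/2-o(L)}$.

The Gaussian factors on the right sum to at most $C(1+w\omega_j)\le L^2$. Outside $U=\{|y-j|\le1+\sqrt{wL}\}$ they sum to at most $\omega_je^{-L/(8w)}$, which is smaller than every power of $n$. On $U$, Cauchy–Schwarz gives

$$\int_U|f_i-\phi|\le2e^{-\lambda/2}\Big(\int_U\phi\Big)^{1/2}+e^{-\lambda}\le e^{-\lambda/2-j^2/4+o(L)}.$$

So the integral terms in (7) sum to at most $e^{-j^2/2-\eta L/2+o(L)}$, a contradiction. The $j$th unit cell therefore contains at least

$$k_j=\frac{\omega_j}{2\pi(1+\eta)}-\frac2s>0$$

heavy intervals.

It remains to bound the prior probability of so many heavy intervals. Take disjoint intervals $I_1,\dots,I_k$ at distances $d_l$ from $\mu$. Their Dirichlet parameters satisfy $\nu_l\le me^{-d_l^2/(2cs^2)}$, and

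$$E\prod_lH(I_l)^{1/L}=\frac{\Gamma(m)}{\Gamma(m+k/L)}\prod_l\frac{\Gamma(\nu_l+1/L)}{\Gamma(\nu_l)}\le\prod_l(CL\nu_l).$$

By Markov's inequality, all $k$ are heavy with probability at most $(CL)^k\exp\{-\sum d_l^2/(2cs^2)\}$. Our packings have $O(L/s)$ intervals. The factor $(CL)^k$ and a union bound over subsets of the packing therefore cost only $e^{o(L^2/s^3)}$.

For fixed $s$, the heavy intervals have $\sum d_l^2\ge L^2/C$ whatever the value of $\mu$. For $s\to0$ they have $\sum d_l^2\ge\sum_jk_j(|j-\mu|-1)_+^2$. This is an even convex function of $\mu$, so it is smallest at $\mu=0$. Comparing the sum with (3),

$$\sum_ld_l^2\ge(1-o(1))\frac{(\lambda-2\eta L)^2}{4\sqrt2(1+\eta)s}.$$

All bounds are uniform in $\beta$ and $\sigma\le s$. Let $\eta\to0$. $\square$

## 3.3 The Error Variance

Lemma 3 and Theorem 1 together give the probability that the Dirichlet model lowers the posterior mean of $\sigma^2$.

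**Theorem 2** *Assume the models, design and normal data of Section 2.1.*

*(i) For fixed $r\in(0,1+c)$, and in particular for $r=1$, there are $\kappa_1,\kappa_2>0$ such that, for all large $n$,*

$$e^{-\kappa_1\log^2n}\le P(S_D<rS_N)\le e^{-\kappa_2\log^2n}.$$

*Consequently $S_D/S_N\to1+c$ in probability.*

*(ii) If $r_n\to0$ and $r_n\ge n^{-2/3+\delta}$ for some $\delta>0$, then*

$$-\log P(S_D<r_nS_N)\sim\frac{(1+c)^{3/2}}{8\sqrt2\,c}\cdot\frac{\log^2(nr_n^{3/2})}{r_n^{3/2}} .$$

**Proof:** For admissible $s$ we have $\Lambda(s)=o(n)$. Multiplying $s$ by $1+O(\eta)$ multiplies $\Lambda(s)$ by $1+O(\eta)$. By (2), with $s^2$ close to $r/(1+c)$, it is enough to show that $-\log P(S_D\le s^2)$ is of order $L^2$ for fixed $s$, and is asymptotic to $\Lambda(s)$ for admissible $s\to0$. Fix a small $\eta>0$.

For the upper bound on the probability, let $s_1=(1+\eta)s<1$. If $S_D\le s^2$, Markov's inequality gives $\Pi(\sigma\le s_1\mid\mathbf Y)\ge1-(1+\eta)^{-2}$.

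Lemma 1 with $F=\phi$ allows us to use Lemma 2 with $f_0=\phi$, $D_0=CL$ and $\mathcal Y=\{\max|y_i|\le n\}$. Take $D=L^3/s^3$. Since $P(\mathcal Y^c)\le2ne^{-n^2/2}$,

$$P(S_D\le s^2)\le n^C\big\{e^{-D}+\Pi(\{\sigma\le s_1\}\cap\mathcal N)\big\}.$$

On $\mathcal N$ we have $\min_ih^2(f_i,\phi)\le C_0L^4/(ns^3)$. Theorem 1, with $\lambda=\log(ns^3)-O(\log L)$, gives the required bound.

For the lower bound, define $s_0$ by

$$(1+\eta)^2\frac{s_0^2}{1-s_0^2}=s^2,$$

and construct $f_*$ with kernel scale $s_0$. If $s$ is fixed, let $D_0=CL^2/s_0^3$ be the exponent in Lemma 3(i). Otherwise let $D_0=(1+\eta)\Lambda(s_0)$. Choose $n\alpha^2=(1+\eta)D_0$. By Lemma 3 and (6), with high $P_*$-probability,

$$M(\mathbf Y)\ge e^{\eta D_0/2}\prod_i\phi(Y_i). \tag{8}$$

Let $B_1=\{\sigma^2\ge s^2/(1+\eta)\}$. On $B_1$ the characteristic function of $f_i$ at $l\xi$ has modulus at most $e^{-l^2\xi^2\sigma^2/2}\le\alpha^{(1+\eta)l^2}$. So (5) gives $\int f_if_*/\phi\le1+3\alpha^{2+\eta}$, and

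$$E_*\int_{B_1}\prod_i\frac{f_i(Y_i)}{\phi(Y_i)}\,d\Pi\le e^{3n\alpha^{2+\eta}}=e^{o(D_0)}.$$

With (8), this shows that $\Pi(B_1\mid\mathbf Y)\le e^{-\eta D_0/4}$ with high $P_*$-probability. By (M) and Cauchy–Schwarz, again with high $P_*$-probability,

$$S_D\le s^2/(1+\eta)+Ce^{-\eta D_0/8}\le s^2.$$

By (6) we may intersect this event with $\{\prod(f_*/\phi)(Y_i)\le e^{(1+2\eta)D_0}\}$. Changing measure gives $P(S_D\le s^2)\ge\frac12e^{-(1+2\eta)D_0}$. When $s\to0$ we have $s_0\sim s/(1+\eta)$, and we let $\eta\to0$. $\square$

## 3.4 The Fixed Effects

A small $\sigma$ does not by itself make $\beta$ more precise. The Fisher information of $f$ must also increase. The next lemma controls this quantity; bounds of a similar kind appear in empirical Bayes theory (Jiang and Zhang 2009).

**Lemma 4** *Let $f$ and $g$ be normal location mixtures with kernel scales at least $s$. For integers $1\le j<k$,*

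$$\|(\sqrt f-\sqrt g)^{(j)}\|_2^2\le C_ks^{-2j}h(f,g)^{2-2j/k}.$$

*Moreover, $\int f(\ell'')^2\le16\|(\sqrt f)''\|_2^2$, where $\ell=\log f$.*

**Proof:** Write $Y=\theta+\sigma Z\sim f$, with $Z$ standard normal. Then $(f^{(j)}/f)(Y)=(-\sigma)^{-j}E\{\mathrm{He}_j(Z)\mid Y\}$, where $\mathrm{He}_j$ is a Hermite polynomial. So $f^{(j)}/f$ has norm $O(\sigma^{-j})$ in $L^q(f)$ for every finite $q$.

The ratio $(\sqrt f)^{(k)}/\sqrt f$ is a linear combination of products of the $f^{(j)}/f$ whose orders add to $k$. Hölder's inequality gives $\|(\sqrt f)^{(k)}\|_2\le C_ks^{-k}$, and likewise for $g$. The first claim follows from the interpolation inequality $\|F^{(j)}\|_2\le\|F\|_2^{1-j/k}\|F^{(k)}\|_2^{j/k}$.

For the second, put $J_2=\int f(\ell'')^2$ and $J_4=\int f(\ell')^4$. Integration by parts gives $\int f(\ell')^2\ell''=-J_4/3$, so $J_4\le9J_2$ by Cauchy–Schwarz. Then

$$\|(\sqrt f)''\|_2^2=\int f\{\ell''/2+(\ell')^2/4\}^2=J_2/4-J_4/48\ge J_2/16.\qquad\square$$

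A ripple at scale $s$ changes the Fisher information appreciably when its likelihood gain is about $ns^2$, ignoring logarithms. Its prior cost is about $s^{-3}$. These balance at $s=n^{-1/5}$, which suggests the exponent in the following theorem.

**Theorem 3** *In the setting of Section 2.1, suppose the eigenvalues of $\mathbf X'\mathbf X/n$ are bounded away from zero. Fix $r\in(0,1)$.*

*(i) For every fixed $u\neq0$, $P(V_D<rV_N)\le\exp(-n^{3/5-o(1)})$.*

*(ii) Suppose $\mathbf x_i=(1,x_i)'$ with $x_{2j}=-x_{2j-1}$, and $x_n=0$ if $n$ is odd. If $u'\beta$ is the slope, then*

$$P(V_D<rV_N)=\exp(-n^{3/5+o(1)}).$$

Part (ii) includes the balanced two-sample comparison and a centered, equally spaced trend.

**Proof of (i):** Fix $\delta\in(0,1/10)$ and a small $\eta>0$. Let $s=n^{-1/5+\delta}$, so that $ns^5=n^{5\delta}$. Put $d=n(\mathbf X'\mathbf X)^{-1}u$, which is bounded, and define

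$$\Sigma=|\mathbf Xd|^2\asymp n,\qquad W=-\sum_i(\mathbf x_i'd)^2\ell''(Y_i-\mathbf x_i'\beta).$$

We use the posterior form of the inequality of Van Trees (1968). Let $U$ be the derivative in direction $d$ of the log posterior density of $\beta$ given $(\sigma,G)$. That density is a normal density times a bounded smooth function with bounded derivatives, so we may integrate by parts. This gives $E(U\mid\mathbf Y)=0$, $E(Uu'\beta\mid\mathbf Y)=-u'd$ and $E(U^2\mid\mathbf Y)=E\{W+|d|^2/(v\sigma^2)\mid\mathbf Y\}$. By Cauchy–Schwarz,

$$V_D\ge\frac{(u'd)^2}{E\{W+|d|^2/(v\sigma^2)\mid\mathbf Y\}}. \tag{9}$$

Apply Lemma 2 with $f_0=\phi$, $D_0=CL$, $\mathcal Y=\{\max|y_i|\le n\}$, $D=s^{-3}$ and

$$\mathcal S=\{\sigma\le s\}\cup\{W>(1+\eta)\Sigma\}.$$

On $\mathcal N$, some $i$ has $h^2(f_i,\phi)\le s^2n^{-5\delta+o(1)}$. Theorem 1 gives $\Pi(\{\sigma\le s\}\cap\mathcal N)\le e^{-D}$.

At a point of $\mathcal N$ with $\sigma>s$, Lemma 4 with $k$ large gives $\|(\sqrt{f_i}-\sqrt\phi)^{(j)}\|_2^2\le s^{2-2j}n^{-4\delta}$ for $j=1,2$. Hence

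$$-\int f\ell''=4\|(\sqrt f)'\|_2^2=1+o(1),\qquad\int f(\ell'')^2\le s^{-2}.$$

Also $-\ell''(y)=\sigma^{-2}-\sigma^{-4}\operatorname{Var}(\theta\mid y)\le\sigma^{-2}$. Bernstein's inequality for variables bounded above now shows that, given such a $\vartheta$, the event $W>(1+\eta)\Sigma$ has probability at most $e^{-ns^2/C}\le e^{-D}$.

Thus $\mathbb P(\mathcal S\cap\mathcal N)\le2e^{-D}$. Outside an event of $P$-probability at most $e^{-D/3}$, we have $\mathbf Y\in\mathcal Y$ and $\Pi(\mathcal S\mid\mathbf Y)\le e^{-D/2}$. Since $W\le\Sigma/\sigma^2$, (M) shows that $\mathcal S$ then contributes at most $o(1)$ to the denominator in (9). The denominator is therefore at most $(1+2\eta)\Sigma$, and

$$V_D\ge u'(\mathbf X'\mathbf X)^{-1}u/(1+2\eta).$$

On the other hand, $V_N\le(1+c)S_N\,u'(\mathbf X'\mathbf X)^{-1}u$. The claim follows from (2), because $D=n^{3/5-3\delta}$ and $\delta$ is arbitrary. $\square$

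**Proof of (ii):** Only the lower bound remains. Keep $s$ and $\delta$ as above. Write $\beta=(\mu,t)'$, let $t_*$ be the prior mean of $t$, and now put $\Sigma=\sum x_i^2\asymp n$.

Fix $K>0$ with $1+2K^2>1/r$. In (5), choose $\alpha\asymp s/\sqrt L$ so that $\alpha\xi=K$. Then $\ell_*=\log f_*$ satisfies, uniformly in $y$,

$$\ell_*'(y)=-y-2K\sin\xi y+o(1),\qquad|\ell_*''|\le C\xi,\qquad|\ell_*'''|\le C\xi^2 .$$

In particular $I_*=\int f_*(\ell_*')^2\to1+2K^2$. We shall prove that

$$\Sigma V_D\to(1+2K^2)^{-1}\quad\text{in }P_*\text{-probability}. \tag{10}$$

This suffices. Indeed $\Sigma V_N=(1+o(1))(1+c)S_N$, so (2), (6) and a change of measure give

$$P(V_D<rV_N)\ge\tfrac12e^{-2n\alpha^2}-e^{-n/C}\ge\exp(-n^{3/5+2\delta}).$$

By Lemma 3(i), Lemma 2 is available with $f_0=f_*$, $D_0=CL^2/s^3$ and $\mathcal Y=\{\max|y_i|\le4\sqrt L\}$. Put $t_1^2=L^5/(ns^3)$, and note that $\xi t_1\to0$ and $nt_1^2\to\infty$.

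*Step 1: large slopes.* Comparing means by Cauchy–Schwarz gives

$$h^2\big(f_*(\cdot+\Delta),f_*(\cdot-\Delta)\big)\ge\min(\Delta^2,1)/C.$$

The triangle inequality within each pair $(2j-1,2j)$ then gives $\sum_ih^2(f_i,f_*)\ge n\min(t^2,1)/C$. So with $D=L^3/s^3$ we have $|t|\le t_1$ on $\mathcal N$. Lemma 2 and (M) give

$$E\big[(1+nt^2)1\{|t|>t_1\}\mid\mathbf Y\big]\to0\quad\text{in }P_*\text{-probability}. \tag{11}$$

*Step 2: the fitted score.* Fix $|t|\le t_1$ and let $e_i=Y_i-x_it$. Given $t$, the Dirichlet model for $\mathbf e$ is the model with $\mathbf X=\mathbf 1$, with $(a,b)$ replaced by $(a+\frac12,\,b+(t-t_*)^2/(2v))$. The preceding results apply to it with constants uniform in $t$. Let $\Pi_t$ and $E_t$ refer to its posterior, and let $f_1=f(\cdot-\mu)$.

Define $\Psi$ by

$$e^{\Psi(t)}\prod_if_*(e_i)=\int\phi_{\sqrt v\sigma}(t-t_*)\prod_if_1(e_i)\,d\Pi(\mu,\sigma,G).$$

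This expression is proportional to the marginal posterior density of $t$. All negative prior moments of $\sigma$ are finite, so we may differentiate under the integral:

$$\Psi'(t)=-\sum_ix_ig_i-\frac{t-t_*}vE_t\sigma^{-2},\qquad g_i=E_t\{\ell'(e_i-\mu)-\ell_*'(e_i)\}.$$

We claim that

$$E_*\big[|\mathbf g|^21_{\mathcal Y}(\mathbf e)\big]\le2n^{1-4\delta},\qquad E_*\big[E_t(\sigma^{-2})1_{\mathcal Y}(\mathbf e)\big]\le n^{2/5}. \tag{12}$$

Let $s_1=s/L^2$ and $T(y)=\{\ell'(y-\mu)-\ell_*'(y)\}^21\{|y|\le4\sqrt L\}$. Use Lemma 2 with $D=L^6/s^3$ and

$$\mathcal S=\{\sigma\le s_1\}\cup\Big\{\sum_iT(e_i)>n^{1-4\delta}\Big\}.$$

On $\mathcal N$ we have $h^2(f_1,f_*)\le s^2n^{-5\delta+o(1)}$, and hence $h^2(f_1,\phi)\le s^2$. Theorem 1 gives $\Pi(\{\sigma\le s_1\}\cap\mathcal N)\le e^{-L^8/(Cs^3)}\le e^{-D}$.

At a point of $\mathcal N$ with $\sigma>s_1$, use the identity

$$\sqrt{f_1}\,\{(\log f_1)'-\ell_*'\}=2(\sqrt{f_1}-\sqrt{f_*})'-\ell_*'(\sqrt{f_1}-\sqrt{f_*}).$$

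With Lemma 4 it gives $\int Tf_1\le n^{-5\delta+o(1)}$.

By Jensen's inequality, $\int f\exp\{\sigma^2(\ell')^2/4\}\le\sqrt2$. Therefore $\tilde T=s_1^2T/32$ satisfies $\int e^{4\tilde T}f_1\le2$. Splitting at $\tilde T=L$ gives

$$\int e^{\tilde T/L}f_1\le1+\int\tilde Tf_1+2n^{-3}.$$

By Markov's inequality, given such a $\vartheta$, the event $\sum T(e_i)>n^{1-4\delta}$ has probability at most $\exp(-s^{-3}n^{\delta-o(1)})\le e^{-D}$.

Thus $\Pi_t(\mathcal S\mid\mathbf e)1_{\mathcal Y}(\mathbf e)$ would have mean at most $e^{-D/2}$ if the $e_i$ were iid from $f_*$. Under $P_*$ their densities are $f_*(\cdot+x_it)$ instead. Since $|\ell_*'(y)|\le|y|+C$, the likelihood ratio between these two laws has second moment at most $e^{Cnt^2}=e^{o(D)}$. By Cauchy–Schwarz, the mean under $P_*$ is at most $e^{-D/5}$.

By (M), the event $\mathcal S$ contributes $o(1)$ to the expectations of $E_t\sum T(e_i)$ and $E_t\sigma^{-2}$ over $\mathcal Y$. As $|\mathbf g|^2\le E_t\sum T(e_i)$ on $\mathcal Y$, this proves (12).

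*Step 3: symmetry.* Condition on the unordered pairs $\{e_{2j-1},e_{2j}\}$, and on $e_n$ if $n$ is odd. This determines $\Pi_t$, because that posterior is a symmetric function of $\mathbf e$. It also determines $|\mathbf g|$ and whether $\mathbf e\in\mathcal Y$.

Under $P_*$ the orders within the pairs are conditionally independent. On $\mathcal Y$ their log odds are $O(|t|\sqrt L)$. Reversing a pair changes the sign of its contribution $x_{2j}(g_{2j}-g_{2j-1})$ to $\sum x_ig_i$. So this sum has conditional standard deviation at most $C|\mathbf g|$, and conditional mean at most $C|\mathbf g||t|\sqrt{nL}$ in absolute value. By (12),

$$E_*\big[|\Psi'(t)|1_{\mathcal Y}(\mathbf e)\big]\le n^{-\delta}(\sqrt n+n|t|).$$

With high probability $\max|Y_i|\le3\sqrt L$, and then $\mathbf e\in\mathcal Y$ for all $|t|\le t_1$. Hence

$$\sup_{|t|\le t_1}\frac{|\Psi(t)-\Psi(0)|}{1+nt^2}\le\int_{-t_1}^{t_1}\frac{|\Psi'(t)|}{1+nt^2}\,dt=O_{P_*}(n^{-\delta}L). \tag{13}$$

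*Step 4: the parametric factor.* Integration by parts shows that $\sum x_i^2\ell_*''(Y_i-x_it)$ has mean $-\Sigma\{I_*+O(\xi t_1)\}$. Its standard deviation is $O(\sqrt n\,\xi)$, and that of its derivative in $t$ is $O(\sqrt n\,\xi^2)$. Its largest deviation from its mean over $|t|\le t_1$ is therefore $O_{P_*}(\sqrt n\,\xi)=o_{P_*}(n)$.

Expand $\sum\ell_*(Y_i-x_it)$ to second order and combine with (13). On $|t|\le t_1$, the posterior density of $\tilde t=\sqrt\Sigma\,t$ is proportional to

$$\exp\big\{Z_n\tilde t-I_*\tilde t^{\,2}/2+o_{P_*}(1)(1+\tilde t^{\,2})\big\}.$$

Here the error term is uniform, and $Z_n=-\Sigma^{-1/2}\sum x_i\ell_*'(Y_i)$ is bounded in probability. Dominated convergence and (11) give (10). $\square$

# 4 Discussion

For normal data, the inequality of Kyung, Gill and Casella (2009) holds for the unconditional posterior only on a set of probability $\exp\{-\Theta(\log^2n)\}$. Theorem 2 therefore limits every sufficient condition on the data that might replace theirs. Theorem 3 shows that, even within this set, a given percentage reduction in the variance of a fixed effect is exceptional.

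These results do not conflict with the gains reported in applications. They show that, in the conjugate linear model with fixed hyperparameters, an appreciable gain in a large sample is strong evidence against the normal model. They are asymptotic, and they do not cover replicated observations, probit links, or a precision $m$ that grows with $n$.

We have found the exact constant in Theorem 2 only when $r_n\to0$. For fixed $r$ the cost of placing the atoms and weights accurately, the term $CkL$ in Lemma 1, has the same order as the cost from the base measure. Determining the constant at $r=1$ remains open.

# References

Bariletto, N., Le, D., Rinaldo, A. and Ho, N. (2026). "Convergence Rates for Latent Mixing Measures in Infinite Homoscedastic Location-Scale Mixture Models." arXiv:2605.06845.

Bariletto, N. and Walker, S. G. (2026). "Posterior Consistency of Infinite Gaussian Mixtures with Kullback–Leibler Support." arXiv:2612.37389.

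Castillo, I. (2008). "Lower Bounds for Posterior Rates with Gaussian Process Priors." *Electronic Journal of Statistics* **2**, 1281-1299.

Chae, M., Kim, Y. and Kleijn, B. J. K. (2019). "The Semi-Parametric Bernstein-von Mises Theorem for Regression Models with Symmetric Errors." *Statistica Sinica* **29**, 1465-1487.

Ferguson, T. S. (1973). "A Bayesian Analysis of Some Nonparametric Problems." *Annals of Statistics* **1**, 209-230.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). "Convergence Rates of Posterior Distributions." *Annals of Statistics* **28**, 500-531.

Ghosal, S. and van der Vaart, A. W. (2001). "Entropies and Rates of Convergence for Maximum Likelihood and Bayes Estimation for Mixtures of Normal Densities." *Annals of Statistics* **29**, 1233-1263.

Ghosal, S. and van der Vaart, A. W. (2007). "Posterior Convergence Rates of Dirichlet Mixtures at Smooth Densities." *Annals of Statistics* **35**, 697-723.

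Goodwin, E. T. (1949). "The Evaluation of Integrals of the Form $\int_{-\infty}^\infty f(x)e^{-x^2}dx$." *Proceedings of the Cambridge Philosophical Society* **45**, 241-245.

Jiang, W. and Zhang, C.-H. (2009). "General Maximum Likelihood Empirical Bayes Estimation of Normal Means." *Annals of Statistics* **37**, 1647-1684.

Komornik, V. and Loreti, P. (2005). *Fourier Series in Control Theory*. New York: Springer.

Kyung, M., Gill, J. and Casella, G. (2009). "Characterizing the Variance Improvement in Linear Dirichlet Random Effects Models." *Statistics and Probability Letters* **79**, 2343-2350.

Kyung, M., Gill, J. and Casella, G. (2010). "Estimation in Dirichlet Random Effects Models." *Annals of Statistics* **38**, 979-1009.

Li, Y., Müller, P. and Lin, X. (2011). "Center-Adjusted Inference for a Nonparametric Bayesian Random Effect Distribution." *Statistica Sinica* **21**, 1201-1223.

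Lo, A. Y. (1984). "On a Class of Bayesian Nonparametric Estimates: I. Density Estimates." *Annals of Statistics* **12**, 351-357.

Ma, Y., Wu, Y. and Yang, P. (2024). "On the Best Approximation by Finite Gaussian Mixtures." arXiv:2404.08913.

Sethuraman, J. (1994). "A Constructive Definition of Dirichlet Priors." *Statistica Sinica* **4**, 639-650.

Shen, W., Tokdar, S. T. and Ghosal, S. (2013). "Adaptive Bayesian Multivariate Density Estimation with Dirichlet Mixtures." *Biometrika* **100**, 623-640.

Van Trees, H. L. (1968). *Detection, Estimation, and Modulation Theory, Part I*. New York: Wiley.
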